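# Exact Bode-Like Limitations of Continuous-Time Linear Plants subject to Simultaneous Control and Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bode-like integrals of a finite-dimensional single-input single-output plant are minimized when independent Gaussian control and measurement noises with rational spectra act at the same time. The minimization is over causal, possibly nonlinear, controllers that yield a well-posed stationary loop. The plant, weighted by the ratio of the noise filters, is assumed strictly proper for the sensitivity integral, and proper with an integrator for the complementary sensitivity integral. Each infimum is the value of an explicit finite-dimensional problem, which is solved in closed form in the first-order case. If the plant has an unstable pole (respectively, a nonminimum-phase zero), the infimum strictly exceeds the classical bound, is approached by linear controllers, and is attained by no controller. For an unstable plant, the sensitivity infimum grows logarithmically with the measurement noise level, while linear controllers of fixed order incur at least a power of that level.

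## 1 Introduction

Bode's integral and its extensions tie the logarithmic sensitivity of a linear loop to the unstable poles $p_i$ of the plant [1, 2]. Middleton's weighted integral ties the complementary sensitivity to the nonminimum-phase zeros $z_i$ [3]. Replacing transfer functions by ratios of power spectral densities (PSDs) gives the *Bode-like* integrals, which remain meaningful for nonlinear controllers [4, 5]. Wan, Li and Hovakimyan [6] defined four such integrals for a continuous-time loop with control noise $w$ and measurement noise $d$. They stated the lower bounds $\sum p_i$ and $\sum 1/z_i$ for the two principal ones.

The loop of [6] contains both noises, but each bound is derived with only one of them switched on. When both act, a controller that stabilizes an unstable plant must also feed measurement noise into it. How small can the Bode-like integrals then be? In discrete time, Fang, Chen and Ishii [7] add to the Bode bound a "channel blurredness" term, which for Gaussian channels depends on an imposed power constraint. A second exogenous signal is allowed in [8], where it contributes a nonnegative conditional information term. Variance criteria with two noises are optimized in [9]. To our knowledge, the infimum of a Bode-like integral under both noises has not been determined for any unstable plant.

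In this paper the infimum is determined for single-input single-output rational plants and Gaussian noises, under the assumptions of Section 2. For the plant $1/(s-p)$, $p>0$, and white noises with $\phi_w/\phi_d=\beta^2$, $\beta>0$, the result reads

$$
\inf\ \frac1{2\pi}\int_{-\infty}^{\infty}\log\sqrt{\frac{\phi_u(\omega)}{\phi_w(\omega)}}\,d\omega=\frac p2+\frac{\sqrt{p^2+\beta^2}}{2}\,\operatorname{arsinh}\frac p\beta , \tag{1}
$$

where $u$ is the plant input. This value exceeds $p$, tends to $p$ as the measurement noise vanishes, and diverges logarithmically as that noise grows. The problem is not convex and has no optimal controller. We solve it in a larger class, in which the logarithmic sensitivity may concentrate into point masses on the frequency axis.

Section 2 formulates the problem. Section 3 represents the two infima by an extremal problem for analytic functions, Section 4 solves that problem, and Section 5 concludes.

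*Notations.* $\mathbb C_+$ is the open right half-plane and $H^2,H^\infty$ are its Hardy spaces. $\mathcal{UP}$ and $\mathcal{UZ}$ list the plant's poles and zeros in $\mathbb C_+$, with multiplicity. A rational function is *stable*, and a polynomial is *Hurwitz*, if it has no poles, respectively zeros, in the closed right half-plane. Polynomials and analytic functions are real, that is, $\overline{f(\bar s)}=f(s)$. For rational $f$ we write $f^*(s)=f(-s)$. For a polynomial $Q$, $\ell(Q)$ is the sum of $|\operatorname{Re}z|$ over its zeros $z$. Integrals without limits run over $\mathbb R$, and

$$
\|f\|_2^2=\frac1{2\pi}\int|f(j\omega)|^2d\omega,\qquad \Lambda(f)=\frac1{2\pi}\int\log\big(1+|f(j\omega)|^2\big)\,d\omega .
$$

$\mathcal M$ is the set of finite nonnegative measures on $\mathbb R$ that are symmetric about $0$, and $|\mu|=\mu(\mathbb R)$.

## 2 Preliminaries and Problem Formulation

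Consider the feedback system

$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=w+v,\qquad e=d-y,\qquad v=\mathcal K(e), \tag{2}
$$

where $(A,B,C)$ is a minimal realization of $G\not\equiv0$. The noises are $w=H_w\dot\xi_1$ and $d=H_d\dot\xi_2$. Here $\xi_1,\xi_2$ are independent two-sided standard Brownian motions, and $H_w,H_d$ are proper, stable and rational, with no zeros in the closed right half-plane. Constant filters give white noises. The *shaped plant* is

$$
P=GH_w/H_d=N/M,
$$

with $M,N$ coprime polynomials and $M$ monic of degree $n$. We use one of two assumptions.

- **(S)** $P$ is strictly proper.
- **(I)** $P$ is proper and has a pole at $s=0$.

For white noises (S) always holds, and (I) says that the plant has an integrator.

Let $(\mathcal G_t)_{t\in\mathbb R}$ be a filtration such that the increments of $\xi$ before $t$ are $\mathcal G_t$-measurable and those after $t$ are independent of $\mathcal G_t$. Let $e^{[t_0]}$ be the signal $d-Gw$ generated from zero states at time $t_0$ by the increments after $t_0$.

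**Definition 1 (Admissible Loop).** A solution of (2) on $\mathbb R$ is *admissible* if:

1. $x$ and $v$ are adapted, square integrable, mean-square continuous, and jointly wide-sense stationary with the increments of $\xi$;
2. for all $t_0<t$, $v(t)$ is measurable with respect to $\mathcal G_{t_0}$ and the path of $e^{[t_0]}$ on $[t_0,t]$.

**Remark 1.** Condition 2 expresses well-posedness. After $t_0$, the measurement consists of $e^{[t_0]}$, a $\mathcal G_{t_0}$-measurable free response, and the response to $v$. The condition therefore holds for any causal controller whose loop equations have a unique nonanticipating solution from every initial time. Independent randomization can be included in every $\mathcal G_t$. Strictly proper rational controllers that internally stabilize $G$ give admissible loops, and we call them *linear controllers*.

As in [6], put $T_{uw}=\sqrt{\phi_u/\phi_w}$ and $T_{yd}=\sqrt{\phi_y/\phi_d}$. A PSD is the density of the absolutely continuous part of the spectral measure, normalized so that $\phi_w=|H_w|^2$. It is now computed with both noises present. Define

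$$
\mathcal B_u=\frac1{2\pi}\int\log T_{uw}(\omega)\,d\omega,\qquad 
\mathcal B_y=\frac1{2\pi}\int\log T_{yd}(\omega)\,\frac{d\omega}{\omega^2},
$$

and let $J_u$, $J_y$ be their infima over admissible loops. The other two functions of [6] are $T_{yw}=|G|T_{uw}$ and $T_{ud}=T_{yd}/|G|$, so they raise no further optimization problem.

**Remark 2.** For a linear controller $K$,

$$
T_{uw}^2=\frac{1+|K|^2\phi_d/\phi_w}{|1+GK|^2}. \tag{3}
$$

By [2], $\mathcal B_u$ is the sum of the unstable poles of $G$ and $K$, plus $\frac1{4\pi}\int\log(1+|K|^2\phi_d/\phi_w)\,d\omega$. The last term is the Gaussian mutual information rate between $d$ and $u$. Thus we are minimizing the controller's instability plus the information that leaks from the measurement noise into the plant.

We next introduce normalized coprime coordinates, as in [10]. Suppose $P$ is proper. Let $\Delta$ be the Hurwitz polynomial of degree $n$, with positive leading coefficient, such that

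$$
\Delta\Delta^*=MM^*+NN^* .
$$

It is monic under (S). For $f,g$ analytic in $\mathbb C_+$, write $f\equiv g$ if $(f-g)/\Delta^*$ is analytic in $\mathbb C_+$. By Hermite interpolation there is a unique function $[g]=Q/(s+1)^{n+1}$ with $\deg Q<n$ and $[g]\equiv g$. It depends linearly on finitely many derivatives of $g$ at the zeros of $\Delta^*$. Choose polynomials with $MU+NV=1$, and set $R=M^*V-N^*U$. Then

$$
M^*-NR=U\Delta\Delta^*,\qquad N^*+MR=V\Delta\Delta^* . \tag{4}
$$

**Definition 2 (Interpolant).** An *interpolant* of $P$ is a function $F$, analytic in $\mathbb C_+$, with $F\equiv R$.

By (4) and the identity $F-R=U(N^*+MF)-V(M^*-NF)$, the formulas

$$
X=\frac{M^*-NF}{\Delta^*},\qquad Y=\frac{N^*+MF}{\Delta^*},\qquad F=\frac{M^*Y-N^*X}{\Delta} \tag{5}
$$

give a bijection between interpolants and analytic pairs $(X,Y)$ with $MX+NY=\Delta$. On the imaginary axis the map $(X,Y)\mapsto(1,F)$ is unitary, so

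$$
|X|^2+|Y|^2=1+|F|^2 . \tag{6}
$$

We use the following standard facts.

**Property 1** (See [11, Ch. II]). The Smirnov class $\mathcal N^+$ consists of the quotients $g/h$ with $g,h\in H^\infty$ and $h$ outer. It is an algebra, is invariant under $s\mapsto1/s$, and contains $H^2$ and all rational functions without poles in $\mathbb C_+$. A member with boundary values in $L^2$ or $L^\infty$ lies in $H^2$ or $H^\infty$, with the same norm. The orthogonal complement of $(\Delta^*/\Delta)H^2$ in $H^2$ is $\{Q/\Delta:\deg Q<n\}$.

**Property 2** (See [11, Chs. I–II]). For $\mu\in\mathcal M$ put

$$
\psi_\mu(s)=\int\frac{d\mu(\omega)}{s-j\omega},\qquad \Theta_\mu=e^{-\psi_\mu}.
$$

Then $e^{-|\mu|/\operatorname{Re}s}\le|\Theta_\mu(s)|\le1$ in $\mathbb C_+$. Almost everywhere on the axis $|\Theta_\mu|=e^{-\pi\mu'}$, where $\mu'$ is the density of the absolutely continuous part of $\mu$. If $\mu$ is absolutely continuous, $\Theta_\mu$ is outer. If $f\in\mathcal N^+$ and $\Lambda(f)<\infty$, the measure $d\nu_f=\frac1{2\pi}\log(1+|f|^2)\,d\omega$ has mass $\Lambda(f)$, and Property 1 gives $(1+|f|^2)|\Theta_{\nu_f}|^2\le1$ in $\mathbb C_+$.

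**Property 3.** The function $z\mapsto\log(1+|z|^2)$ and its square root are 1-Lipschitz. Hence $\Lambda(f)^{1/2}\le\Lambda(g)^{1/2}+\|f-g\|_2$, and likewise with the weight $\omega^{-2}$.

**Property 4.** For monic polynomials $Q_1,Q_2$ of equal degree, $\frac1{2\pi}\int\log|Q_1/Q_2|^2d\omega=\ell(Q_1)-\ell(Q_2)$.

The next lemma reduces nonlinear loops to interpolants.

**Lemma 1.** *Let $P$ be proper.*

*(a) For every admissible loop there is an interpolant $F\in\mathcal N^+$ such that, almost everywhere,*

$$
T_{uw}^2\ge\frac{1+|F|^2}{1+|P|^2},\qquad T_{yd}^2\ge\frac{1+|F|^2}{1+|P|^{-2}}. \tag{7}
$$

*(b) Let $F$ be a stable proper rational interpolant. There are linear controllers giving equality in (7) with interpolants $F_\epsilon$ such that $F_\epsilon-F\to0$ in $L^2(d\omega/\omega^2)$. If $P$ and $F$ are strictly proper, then also $\|F_\epsilon-F\|_2\to0$.*

*Proof.* See the Appendix. ∎

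By (7), $\mathcal B_u$ under (S) and $\mathcal B_y$ under (I) are well defined in $(-\infty,+\infty]$.

## 3 Extremal Representations of Bode-Like Integrals

Assume (S). Call $(F,\nu)$ a *feasible pair* if $F$ is an interpolant, $\nu\in\mathcal M$, and

$$
(1+|F|^2)\,|\Theta_\nu|^2\le1\quad\text{in }\mathbb C_+ . \tag{8}
$$

Let $E$ be the infimum of $|\nu|$ over feasible pairs, and put

$$
\mathcal J(P)=\tfrac12\big(E-\Lambda(P)\big).
$$

Suppose $f\in\mathcal N^+$, $\Lambda(f)<\infty$, $\mu\in\mathcal M$, and $f/\Theta_\mu$ is an interpolant. By Property 2, the pair $(f/\Theta_\mu,\ \mu+\nu_f)$ is feasible, so

$$
E\le|\mu|+\Lambda(f). \tag{9}
$$

Taking $f=[R]$ and $\mu=0$ shows that $E$ is finite.

**Theorem 1.** *Under (S), $J_u=\mathcal J(P)$, and the infimum over linear controllers has the same value.*

*Proof.* Lemma 1(a), and (9) with $\mu=0$, give $2\mathcal B_u\ge\Lambda(F)-\Lambda(P)\ge E-\Lambda(P)$ for every admissible loop.

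Conversely, let $(F,\nu)$ be feasible and put $F^\delta(s)=F(s+\delta)$, $\delta>0$. By (8), $F^\delta$ is bounded and

$$
\Lambda(F^\delta)\le\frac1\pi\int\operatorname{Re}\psi_\nu(\delta+j\omega)\,d\omega=|\nu| .
$$

Hence $F^\delta\in H^2$. Choose a stable strictly proper rational $g_\delta$ with $\|g_\delta-F^\delta\|_2\le\delta$. As $\delta\to0$, $g_\delta\to F$ locally uniformly, so $\|[R-g_\delta]\|_2\to0$. The functions $g_\delta+[R-g_\delta]$ are stable strictly proper rational interpolants. By Property 3, their values of $\Lambda$ have upper limit at most $|\nu|$. Therefore

$$
E=\inf\{\Lambda(F):F\text{ is a stable strictly proper rational interpolant}\}. \tag{10}
$$

Lemma 1(b) and Property 3 now give linear controllers with $\mathcal B_u$ arbitrarily close to $\mathcal J(P)$. ∎

For the weighted integral we use the frequency inversion of [3, 6].

**Theorem 1′.** *Under (I), let $\tilde P(s)=1/P(1/s)$. Then $\tilde P$ is strictly proper, $J_y=\mathcal J(\tilde P)$, and the infimum over linear controllers has the same value.*

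*Proof.* Since $M(0)=0\ne N(0)$, the polynomials associated with $\tilde P$ are

$$
\tilde M=\frac{s^nN(1/s)}{N(0)},\qquad \tilde N=\frac{s^nM(1/s)}{N(0)},\qquad \tilde\Delta=\frac{s^n\Delta(1/s)}{\Delta(0)},
$$

with $\deg\tilde N<n=\deg\tilde M$. For $\tilde F(s)=(-1)^{n+1}F(1/s)$,

$$
\tilde M^*-\tilde N\tilde F=\frac{(-s)^n}{N(0)}(N^*+MF)(1/s),\qquad 
\tilde N^*+\tilde M\tilde F=\frac{(-s)^n}{N(0)}(M^*-NF)(1/s).
$$

By (5), $F$ is an interpolant of $P$ exactly when $\tilde F$ is an interpolant of $\tilde P$. The correspondence preserves $\mathcal N^+$ and the class of stable proper rational functions.

The substitution $\omega\mapsto-1/\omega$ turns the second inequality of (7) into $2\mathcal B_y\ge\Lambda(\tilde F)-\Lambda(\tilde P)$. Hence $J_y\ge\mathcal J(\tilde P)$. The reverse inequality follows from (10) for $\tilde P$, Lemma 1(b), and the weighted form of Property 3. ∎

**Remark 3.** The inversion is applied only to analytic functions, after causality has been used in Lemma 1. No inverse of a nonlinear controller, and no assumption on inverse-frequency signals, is needed.

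## 4 Exact Values of Performance Limitations

The solution is expressed through plants that share the polynomial $\Delta$ with $P$.

**Lemma 2.** *Assume (S). For each $\mu\in\mathcal M$ there are unique polynomials $M_\mu$, monic of degree $n$, and $N_\mu$, of degree less than $n$, such that*

$$
N_\mu^*+\Theta_\mu RM_\mu\equiv0,\qquad M_\mu^*-\Theta_\mu RN_\mu\equiv0 . \tag{11}
$$

*They satisfy $M_\mu M_\mu^*+N_\mu N_\mu^*=\Delta\Delta^*$. For $\mu=0$ they equal $M$ and $N$.*

*Proof.* The system (11) consists of $2n$ real linear equations in $2n$ real unknowns. Any polynomial pair $(M',N')$ satisfying the two congruences has $M'M'^*+N'N'^*\equiv0$. This polynomial is even, so it is divisible by $\Delta\Delta^*$.

For a solution of the homogeneous system its degree is less than $2n$, so it vanishes. Then $|M'|^2+|N'|^2=0$ on the axis, and $M'=N'=0$. Thus (11) is uniquely solvable. Comparing leading coefficients gives the stated identity, and (4) gives the case $\mu=0$. ∎

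**Theorem 2.** *Assume (S).*

*(a) The infimum of the sensitivity Bode-like integral is*

$$
J_u=\frac12\min_\mu\Big\{|\mu|+\ell(M)-\ell(M_\mu)\Big\}, \tag{12}
$$

*where $\mu\in\mathcal M$ ranges over the measures supported on at most $n$ points for which $M_\mu$ has no zero in $\mathbb C_+$. Every minimizer satisfies $M_\mu(j\omega)=0$ at each of its atoms $\omega$.*

*(b) If $\mathcal{UP}$ is empty, $J_u=0$. Otherwise $J_u>\sum_{p_i\in\mathcal{UP}}p_i$.*

*(c) If $\mathcal{UP}$ is nonempty, no admissible loop attains $J_u$. Moreover, $\operatorname{ess\,sup}_\omega T_{uw}\to\infty$ along every sequence of admissible loops with $\mathcal B_u\to J_u$.*

*Proof.* **Step 1: an optimal pair exists.** Let $(F_k,\nu_k)$ be feasible with $|\nu_k|\to E$. Along a subsequence, $\nu_k$ converges weak-* in $C_0(\mathbb R)^*$ to some $\nu\in\mathcal M$ with $|\nu|\le E$. The kernel $1/(s-j\omega)$ vanishes as $|\omega|\to\infty$, so $\Theta_{\nu_k}\to\Theta_\nu$ pointwise. Since $|F_k(s)|\le e^{|\nu_k|/\operatorname{Re}s}$, a further subsequence of $F_k$ converges locally uniformly to some $F$. Then $(F,\nu)$ is feasible and $|\nu|=E$.

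Fix any optimal pair $(F,\nu)$. Let $\mu$ be the singular part of $\nu$, and put

$$
f=\Theta_\mu F,\qquad a=\Theta_{\nu-\mu},\qquad b=af=\Theta_\nu F .
$$

The function $a$ is outer and $b$ is bounded, so $f\in\mathcal N^+$. The boundary values of (8) give $(1+|f|^2)|a|^2\le1$, that is, $\nu_f\le\nu-\mu$. By (9) and optimality, equality holds. Thus

$$
E=|\mu|+\Lambda(f),\qquad |a|^2+|b|^2=1\ \text{ a.e. on the axis}. \tag{13}
$$

Also $|b|^2=|f|^2/(1+|f|^2)\le\log(1+|f|^2)$ on the axis, so $b\in H^2$.

For stable rational $h$ of relative degree at least two, Property 3 and dominated convergence give

$$
\frac{d}{d\epsilon}\Lambda(f+\epsilon h)\Big|_{\epsilon=0}=\frac1\pi\operatorname{Re}\int\frac{\bar fh}{1+|f|^2}\,d\omega=\frac1\pi\int a\bar b\,h\,d\omega . \tag{14}
$$

The last integral is real by symmetry.

**Step 2: $a$ and $b$ are rational.** Take $h=(\Delta^*/\Delta)(s+c)^{-2}$ with $c>0$. Then $(f+\epsilon h)/\Theta_\mu$ is an interpolant for every real $\epsilon$. By (9) and (13), the derivative (14) vanishes. Thus $g=a\bar b\,\Delta^*/\Delta\in L^2$ satisfies

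$$
\int\frac{g(j\omega)}{(j\omega+c)^2}\,d\omega=0\qquad\text{for all }c>0 .
$$

Let $g_-$ be the component of $g$ in the Hardy space of the left half-plane. The integral is a nonzero multiple of $g_-'(-c)$. Hence $g_-=0$ and $g\in H^2$.

Since $a$ is outer, $\bar b\,\Delta^*/\Delta=g/a$ lies in $\mathcal N^+\cap L^2=H^2$. Therefore $b$ is orthogonal to $(\Delta^*/\Delta)H^2$. By Property 1, $b=-N'^*/\Delta$ for a polynomial $N'$ of degree less than $n$.

By (13), $\Delta\Delta^*-N'N'^*$ is nonnegative on the axis. It therefore equals $M'M'^*$ for a monic $M'$ of degree $n$ without zeros in $\mathbb C_+$. The outer functions $a$ and $M'/\Delta$ have the same boundary modulus and tend to $1$ as $s\to+\infty$, so they coincide.

Now $-N'^*/M'=f\equiv\Theta_\mu R$, which is the first congruence of (11). It implies

$$
0\equiv M'M'^*+N'N'^*\equiv M'\,(M'^*-\Theta_\mu RN').
$$

Since $M'$ has no zero in $\mathbb C_+$, the second congruence follows. By Lemma 2,

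$$
a=M_\mu/\Delta,\qquad b=-N_\mu^*/\Delta,\qquad M_\mu\text{ has no zero in }\mathbb C_+ . \tag{15}
$$

**Step 3: $\mu$ is carried by the zeros of $a$.** For $0\le\epsilon\le1$ put $h_\epsilon=[f(e^{\epsilon\psi_\mu}-1)]$. Then $(f+h_\epsilon)/\Theta_{(1-\epsilon)\mu}\equiv F$, so this function is an interpolant. By (9) and (13),

$$
(1-\epsilon)|\mu|+\Lambda(f+h_\epsilon)\ge|\mu|+\Lambda(f).
$$

In $L^1$ we have $h_\epsilon=\epsilon h+O(\epsilon^2)$ with $h=[f\psi_\mu]$. Write $bb^*=q+q^*$ with $q$ stable and strictly proper. With residues summed over the zeros of $\Delta^*$,

$$
\begin{aligned}
|\mu|&\overset{(a)}{\le}\frac1\pi\int ab^*h\,d\omega\overset{(b)}{=}-2\sum\operatorname{Res}(ab^*h)\overset{(c)}{=}-2\sum\operatorname{Res}(bb^*\psi_\mu)\\
&\overset{(d)}{=}2\int q^*(j\omega)\,d\mu(\omega)\overset{(e)}{=}\int|b(j\omega)|^2\,d\mu(\omega).
\end{aligned}
$$

Here (a) follows from (14) and Property 3 as $\epsilon\downarrow0$, and (b) closes the contour in $\mathbb C_+$. Step (c) holds because $ab^*(h-f\psi_\mu)$ is analytic in $\mathbb C_+$. For (d), the residues of $q^*(s)/(s-j\omega)$ at the poles of $q^*$ sum to $-q^*(j\omega)$, and $q$ contributes nothing. Step (e) uses the symmetry of $\mu$.

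The rational functions $a,b$ satisfy $|a|^2+|b|^2=1$ at every point of the axis. Hence $\int|a|^2d\mu\le0$, and $\mu$ is carried by the at most $n$ points where $M_\mu(j\omega)=0$.

**Step 4: part (a).** Take any measure $\mu$ allowed in (12) and put $f=-N_\mu^*/M_\mu$. Then $f\in\mathcal N^+$, and $f/\Theta_\mu$ is an interpolant by (11). Lemma 2 and Property 4 give

$$
\Lambda(f)=\ell(\Delta)-\ell(M_\mu),\qquad \Lambda(P)=\ell(\Delta)-\ell(M).
$$

By (9) and Theorem 1, the expression in braces in (12) is at least $2J_u$. Steps 1–3 supply a measure for which it equals $2J_u$. Every minimizer of (12) is the singular part of the measure in the optimal pair $(f/\Theta_\mu,\mu+\nu_f)$, so Step 3 applies to it.

**Step 5: part (b).** Return to an optimal pair, and multiply the functions $X,Y$ of (5) by $\Theta_\nu$:

$$
X'=\frac{M^*M_\mu\Theta_\mu+NN_\mu^*}{\Delta\Delta^*},\qquad Y'=\frac{N^*M_\mu\Theta_\mu-MN_\mu^*}{\Delta\Delta^*}.
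$$

These functions are analytic and bounded in $\mathbb C_+$. By (6) and (13), $|X'|^2+|Y'|^2=1$ almost everywhere on the axis. Hence, in $\mathbb C_+$,

$$
|X'|\le1,\qquad |Y'|\le1,\qquad MX'+NY'=M_\mu\Theta_\mu=\Delta\Theta_\nu . \tag{16}
$$

Since $\mu$ has finite support, $X'$ and $Y'$ are analytic at infinity, and $PY'=O(s^{-2})$. Then (16) gives $X'=1-\kappa/s+O(s^{-2})$, where

$$
\kappa=|\mu|-\ell(M_\mu)-\sum_{M(p)=0}p .
$$

Substituting in (12) yields $J_u=\kappa/2+\sum_{p_i\in\mathcal{UP}}p_i$.

Suppose $X'$ is not constant, and let $cs^{-m}$ be the leading term of $1-X'$ at infinity. Since $\operatorname{Re}(1-X')\ge0$ throughout $\mathbb C_+$, we must have $m=1$ and $c>0$. Thus $\kappa>0$. If $X'$ is constant, then $X'=1$, $\kappa=0$ and $Y'=0$. In that case $M=M_\mu\Theta_\mu$ has no zero in $\mathbb C_+$.

So $\kappa\ge0$ always, and $\kappa>0$ when $\mathcal{UP}$ is nonempty. When $\mathcal{UP}$ is empty, $\mu=0$ is allowed in (12) and gives $J_u=0$.

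**Step 6: part (c).** Let $\mathcal{UP}$ be nonempty. By (15) and the last assertion of Lemma 2, the measure of every optimal pair has a nonzero singular part. A loop attaining $J_u$ would give, through Lemma 1(a), an optimal pair $(F,\nu_F)$ with absolutely continuous measure. This is impossible.

Likewise, loops with $\mathcal B_u\to J_u$ give a minimizing sequence $(F_k,\nu_{F_k})$. Suppose $T_{uw}\le c$ almost everywhere along a subsequence. By (7), the densities of $\nu_{F_k}$ are then bounded by the locally integrable function $\frac1{2\pi}\log\big(c^2(1+|P|^2)\big)$. The limit in Step 1 is absolutely continuous, which is again impossible. ∎

**Theorem 2′.** *Assume (I). Then $J_y$ is given by (12) computed for $\tilde P$. If $\mathcal{UZ}$ is empty, $J_y=0$. Otherwise $J_y>\sum_{z_i\in\mathcal{UZ}}1/z_i$, no admissible loop attains $J_y$, and $\operatorname{ess\,sup}_\omega T_{yd}\to\infty$ along every minimizing sequence.*

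*Proof.* The poles of $\tilde P$ in $\mathbb C_+$ are the points $1/z_i$. Apply Theorem 1′ and Steps 1–6 to $\tilde P$. In Step 6, use $\tilde F$ and the second inequality of (7). ∎

In first order, the condition on the atoms determines the minimizer.

**Corollary 3.** *If $P=\beta/(s-p)$ with $p,\beta>0$, then $J_u$ is given by (1). If $P=c\,(1-s/z)/s$ with $c,z>0$, then*

$$
J_y=\frac1{2z}+\frac12\sqrt{\frac1{z^2}+\frac1{c^2}}\ \operatorname{arsinh}\frac cz . \tag{17}
$$

*Proof.* In the first case, $\Delta=s+\lambda$ with $\lambda=\sqrt{p^2+\beta^2}$, and $R(\lambda)=-(\lambda+p)/\beta$. A minimizer of (12) is nonzero, symmetric and has one atom. Hence $\Theta_\mu=e^{-m/s}$ with $m=|\mu|>0$, and $M_\mu=s$.

With $\rho=e^{-m/\lambda}(\lambda+p)/\beta$, the equations (11) read $N_\mu=\rho\lambda$ and $\rho N_\mu=\lambda$. So $\rho=1$ and $m=\lambda\operatorname{arsinh}(p/\beta)$. Then (12) gives $J_u=(m+p)/2$. In the second case, apply this result to $\tilde P=c^{-1}/(s-z^{-1})$. ∎

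**Remark 4.** Formula (17) applies, for example, to $G=c(1-s/z)/(s(s+1))$ with $H_w=1$ and $H_d=1/(s+1)$. The extremal interpolant for (1) is $F=-\lambda e^{m/s}/s$. After frequency inversion the exponential becomes $e^{ms}$, a pure time advance, which causal controllers can approximate but cannot realize.

We finally let one noise dominate the other. For nonempty $\mathcal{UP}$ define

$$
\gamma=\min\big\{|\mu|:\ \mu\in\mathcal M,\ \operatorname{Re}\psi_\mu(p)\ge1\text{ for all }p\in\mathcal{UP}\big\}.
$$

The minimum exists by weak-* compactness. Since $\operatorname{Re}\psi_\mu(p)\le|\mu|/\operatorname{Re}p$, we have $\gamma\ge\max\operatorname{Re}p_i$. If all unstable poles are real, an atom at $0$ shows that $\gamma=\max p_i$.

**Theorem 4.** *Assume (S) and $\mathcal{UP}\neq\emptyset$. Replace $H_d$ by $H_d/\varepsilon$, and let $\varepsilon\downarrow0$.*

*(a) The infimum satisfies*

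$$
J_u=\frac\gamma2\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big),
$$

*with remainder $O(1)$ if the unstable poles are simple.*

*(b) For each $k\ge1$ there is $c>0$ such that, for all small $\varepsilon$, every linear controller $K$ for which $KH_d/H_w$ has McMillan degree $k$ gives $\mathcal B_u\ge c\,\varepsilon^{-1/k}$.*

*Proof.* The shaped plant is $\varepsilon N/M$, and $\Delta$ now denotes its polynomial. For $\varepsilon\le1$ we have $0\le\Lambda(\varepsilon P)\le\Lambda(P)$. Since $\Delta$ is monic and Hurwitz, $|\Delta(s)|\ge(\operatorname{Re}s)^n$ in $\mathbb C_+$.

(a) Evaluating (16) at $p\in\mathcal{UP}$ gives $|\Theta_\nu(p)|\le\varepsilon|N(p)|/(\operatorname{Re}p)^n$. Thus $\operatorname{Re}\psi_\nu(p)\ge\log(1/\varepsilon)-O(1)$ at every unstable pole, and $E\ge\gamma\log(1/\varepsilon)-O(1)$.

For the upper bound, let $M_+$ be the monic factor of $M$ containing its zeros in $\mathbb C_+$. Let $n_+$ be its degree and $m$ the largest multiplicity of its zeros. Let $\mu_0$ attain $\gamma$, and put

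$$
L=\log\frac1\varepsilon+(m-1)\log\log\frac1\varepsilon,\qquad \mu=L\mu_0 .
$$

At the zeros of $M_+$, the derivatives of $\Theta_\mu$ of order less than $m$ are $O(L^{m-1}e^{-L})=O(\varepsilon)$. Hence there is $q=Q/(s+1)^{n+n_+}$, with $\deg Q<n_+$ and coefficients bounded in $\varepsilon$, such that $(\Theta_\mu-\varepsilon Nq)/M_+$ is analytic in $\mathbb C_+$. The pair

$$
X=\frac{\Delta(\Theta_\mu-\varepsilon Nq)}{M\Theta_\mu},\qquad Y=\frac{\Delta q}{\Theta_\mu}
$$

is analytic and satisfies $MX+\varepsilon NY=\Delta$. Its interpolant $F$ has $f=\Theta_\mu F\in\mathcal N^+$. By (6) and $|\Delta/M|\ge1$, on the axis,

$$
1+|f|^2=1-|\Theta_\mu|^2+\Big|\frac\Delta M\Big|^2\big(|\Theta_\mu-\varepsilon Nq|^2+|Mq|^2\big)\le\Big|\frac\Delta M\Big|^2\big((1+|Nq|)^2+|Mq|^2\big).
$$

Both $|Nq|$ and $|Mq|^2$ are at most a constant times $(1+\omega^2)^{-1}$, uniformly in $\varepsilon$. So $\Lambda(f)=O(1)$, and (9) gives $E\le\gamma L+O(1)$.

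(b) If $KH_d/(\varepsilon H_w)$ is not strictly proper, (3) gives $\mathcal B_u=\infty$. Otherwise write it in lowest terms as $N_K/M_K$, with $M_K$ monic of degree $k$. Let $\Delta_K$ be the monic Hurwitz factor of $M_KM_K^*+N_KN_K^*$. Internal stability makes $\chi=MM_K+\varepsilon NN_K$ Hurwitz.

The function $a=\chi/(\Delta\Delta_K)$ is outer and equals $1$ at infinity. On the axis $|a|\le1$ by the Cauchy–Schwarz inequality, and $T_{uw}=|M/\Delta|/|a|$ by (3). Hence $a=\Theta_\nu$ with $|\nu|=2\mathcal B_u+\Lambda(\varepsilon P)$.

Take $p=\alpha+j\omega_0\in\mathcal{UP}$ and $s=\sigma+j\omega_0$ with $\sigma\ge\alpha$. Comparing linear factors, and applying the maximum principle to $N_K/\Delta_K$, we get

$$
|\chi(s)|\le(\sigma/\alpha)^{n+k}\,\varepsilon|N(p)N_K(p)|,\qquad |\Delta_K(s)|\ge|\Delta_K(p)|\ge|N_K(p)| .
$$

Therefore $e^{-|\nu|/\sigma}\le|a(s)|\le\varepsilon|N(p)|\,\alpha^{-n}(\sigma/\alpha)^k$. For small $\varepsilon$ we may choose

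$$
\sigma=\frac\alpha e\Big(\frac{\alpha^n}{\varepsilon|N(p)|}\Big)^{1/k},
$$

which makes the right side equal to $e^{-k}$. Then $|\nu|\ge k\sigma$, which proves (b). ∎

**Remark 5.** For real unstable poles, the leading term in (a) depends only on the fastest pole, although the classical bound involves their sum. Under (I) with $\mathcal{UZ}\ne\emptyset$, replacing $H_w$ by $H_w/\varepsilon$ multiplies $\tilde P$ by $\varepsilon$. Part (a) then holds for $J_y$, with the points $1/z_i$ in place of $p_i$.

Several ingredients of the proofs have earlier counterparts. The coordinates (5) come from normalized coprime factor stabilization [10], where the peak of $1+|F|^2$ is minimized. Replacing a nonlinear system by its best linear approximation is standard; see [12]. Logarithmic integrals of this kind occur in risk-sensitive control [13, 14], and $\Lambda$ has the nonconvex, risk-seeking sign. Atomic singular factors are a known feature of extremal problems for zero-free functions [15, 16]. Pairs with $|a|^2+|b|^2=1$, and the expansion at infinity in Step 5, parallel the Plancherel relation of the $SU(2)$ nonlinear Fourier transform [17].

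## 5 Conclusion

For rational single-input single-output plants under simultaneous Gaussian control and measurement noise, we determined the infima of the sensitivity and complementary sensitivity Bode-like integrals over admissible loops, under (S) and (I) respectively. Nonlinear control does not lower them. Whenever the classical bound is positive, the infimum is strictly larger and can be approached only with unbounded spectral peaks. We do not claim that the finite-dimensional problem (12) is convex or has a unique minimizer, and we solved it in closed form only in first order. Multivariable plants, and the optimum under a prescribed peak constraint, are not covered.

## Appendix

**Proof of Lemma 1.**

(a) Let $\Pi$ be the orthogonal projection onto the space of Wiener integrals of $\xi$. For $\zeta\in\{x,v,y\}$, adaptedness and joint stationarity give

$$
\Pi\zeta(t)=\sum_{i=1}^2\int_{-\infty}^tk_{\zeta,i}(t-\tau)\,d\xi_i(\tau),\qquad k_{\zeta,i}\in L^2(0,\infty).
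$$

Let $\hat\zeta=(\hat\zeta_1,\hat\zeta_2)$ be the Laplace transforms of the kernels, which lie in $H^2$. Put $\hat u=(H_w+\hat v_1,\ \hat v_2)$. Projecting the integrated state equation gives $(sI-A)\hat x=B\hat u$, and hence $\hat y=G\hat u$. The residuals $\zeta-\Pi\zeta$ are wide-sense stationary and uncorrelated with $\xi$. Therefore

$$
\phi_u\ge|\hat u_1|^2+|\hat u_2|^2,\qquad \phi_y\ge|\hat y_1|^2+|\hat y_2|^2 . \tag{18}
$$

Next we use the fact that the controller sees only one combination of the noises. Take a nonzero real $\varphi\in C_c^\infty(\mathbb R)$, and set

$$
f_1=M(d/dt)\varphi,\qquad f_2=N(d/dt)\varphi,\qquad Z=\int f_1\,d\xi_1+\int f_2\,d\xi_2 .
$$

Fix $t$, and choose $t_0<t$ to the left of the support of $\varphi$. The covariance of $Z$ with $e^{[t_0]}$ is the zero-state response $H_df_2-GH_wf_1$. It vanishes because $H_dN=GH_wM$.

The pair $(Z,e^{[t_0]})$ is jointly Gaussian and independent of $\mathcal G_{t_0}$. Hence $Z$ is independent of the $\sigma$-field generated by $\mathcal G_{t_0}$ and $e^{[t_0]}$. By Definition 1,

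$$
0=\mathbb E[v(t)Z]=(k_{v,1}*f_1+k_{v,2}*f_2)(t)\qquad\text{for all }t .
$$

Taking Laplace transforms gives $M\hat v_1+N\hat v_2=0$. Now define

$$
(X,Y)=\frac{\Delta}{MH_w}\,\hat u=\Delta\Big(\frac{U\hat u}{H_w}+\frac{V\hat y}{H_d}\Big).
$$

The two expressions agree because $\hat y=G\hat u$ and $MU+NV=1$. The first shows that $MX+NY=\Delta$, and the second that $X,Y\in\mathcal N^+$. So (5) defines an interpolant $F\in\mathcal N^+$. Since $\hat u=H_w(M/\Delta)(X,Y)$ and $\hat y=H_d(N/\Delta)(X,Y)$, relations (6) and (18) give (7).

(b) Fix an integer $r$ larger than the relative degree of $H_d$. Solve $Mx_0+Ny_0=\Delta\cdot(s+1)^{n+r}$ in polynomials with $\deg y_0<n$, so that $\deg x_0=n+r$. Put $(X_0,Y_0)=(x_0,y_0)/(s+1)^{n+r}$. The corresponding interpolant $F_0$ is stable and proper, and it is strictly proper if $P$ is. For $\epsilon>0$ define the interpolant

$$
F_\epsilon=F_0+\frac{F-F_0}{(1+\epsilon s)^r}.
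$$

Its pair $(X_\epsilon,Y_\epsilon)$ is stable and proper. The function $Y_\epsilon=Y_0+(Y-Y_0)(1+\epsilon s)^{-r}$ has relative degree at least $r$, and $MX_\epsilon+NY_\epsilon=\Delta$ forces $X_\epsilon(\infty)\ne0$. Thus $K=H_wY_\epsilon/(H_dX_\epsilon)$ is strictly proper. Its closed-loop transfer functions

$$
\frac1{1+GK}=\frac{MX_\epsilon}\Delta,\qquad \frac G{1+GK}=\frac{H_d}{H_w}\frac{NX_\epsilon}\Delta,\qquad \frac K{1+GK}=\frac{H_w}{H_d}\frac{MY_\epsilon}\Delta
$$

are stable, so $K$ is internally stabilizing. These expressions and (6) give equality in (7).

On the axis, $|F_\epsilon-F|\le|F-F_0|\min(2,r\epsilon|\omega|)$. Both convergence statements follow by dominated convergence. ∎
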